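# The Price of Hard Capacities in Caching Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ioannidis and Yeh proved that the optimal caching gain of a network is unchanged if capacities hold only in expectation, provided that placements are independent. It is also unchanged if placements are correlated, provided that capacities hold exactly. We study what happens when both restrictions are lifted together. The resulting relaxation is also the limit of splitting items into ever smaller uncoded chunks.

Suppose that every cache has room for at least $c$ items, every request visits at most $d\ge2$ caches, and every item is split into $m$ chunks. For fixed $d,m$ and $c\to\infty$, the worst-case fraction of the relaxed gain lost under hard capacities is

$$(1+o(1))\sqrt{\frac{1-1/d}{2\pi cm}}.$$

For unrestricted path lengths, the formula holds with $1/d=0$ whenever $cm\to\infty$. For whole items and at most $N$ caches, the worst-case loss is $\Theta(\sqrt{\min\{c,N\}}/c)$ once $c$ and $N$ exceed an absolute constant.

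## 1. Introduction

In a caching network, a request travels along a fixed path toward a source of the requested item and stops at the first copy it finds. The routing cost that the copies save is called the *caching gain*. Ioannidis and Yeh [1] gave a distributed, adaptive algorithm that asymptotically attains a $1-1/e$ fraction of the optimal gain.

They also showed that this benchmark is robust [1, Theorem 5]. Storing items independently at random, with capacities enforced in expectation, does not raise it. Neither does arbitrary correlation between caches, with capacities enforced exactly.

One combination is missing from their theorem: arbitrary correlation *together with* capacities in expectation. It describes caches that coordinate through a shared hash of item names and tolerate fluctuations in occupancy. It also describes hard-capacity caches that store small chunks of items. Our goal is to determine how far the equivalence extends to this case. We make the following contributions:

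- We find the worst-case loss due to hard capacities, including its leading constant, as the cache size $c$ grows. For fixed path bound $d\ge2$ and chunk count $m$, it is $(1+o(1))\sqrt{(1-1/d)/(2\pi cm)}$.
- We give a rounding rule that attains this bound. Given a sample of the correlated placement, each cache repairs its own contents without communication.
- We determine how finely items must be split. For fixed $c$ and unrestricted paths, $(1+o(1))/(2\pi c\varepsilon^2)$ chunks are necessary and sufficient to guarantee loss at most $\varepsilon$, as $\varepsilon\to0$.
- We determine how large the worst networks must be. For whole items, and $c,N$ above an absolute constant, the worst loss with at most $N$ caches is $\Theta(\sqrt{\min\{c,N\}}/c)$.

The lower bounds apply to every feasible allocation, so they constrain all adaptive algorithms, regardless of running time or knowledge of the demand.

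The main difficulty lies in the lower bound. Sampling each item independently overloads a typical cache by order $\sqrt c$, but leaves an equal amount of space unused elsewhere. An allocation could use that space to replace the copies it evicts, or could disregard the sampled solution altogether. Our networks prevent both. Almost all traffic follows paths whose caches have nearly equal loads, so spare space lies on the wrong paths. The small remaining traffic forces a good allocation to resemble a sample.

Section 2 reviews related work, and Section 3 gives the model and the main theorems. Section 4 proves the upper bounds on the loss, and Section 5 constructs the matching networks. We conclude in Section 6.

## 2. Related Work

The $1-1/e$ guarantee of [1] builds on pipage rounding [3] and its application to caching by Shanmugam et al. [2]. The latter also study fountain-coded placement. Our chunks are uncoded, so two copies of the same chunk on a path are redundant. The number of pieces into which files must be split has been studied for coded multicasting [10], a different delivery model.

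Our relaxation is the *configuration LP* of a combinatorial auction. Items are bidders with coverage valuations, and a cache is a good available in $c$ copies. For $c=1$ and fractionally subadditive (XOS) valuations, the best rounding ratio is $1-1/e$ [4]. Feige and Vondrák [5] showed that submodular valuations admit a strictly better ratio, but none above about $0.782$. A recent preprint achieves $0.64443$ [6]. Our constructions borrow two ingredients from the unit-supply gap examples in [4, 5]: a cube whose coordinate slices are the intended bundles, and the product-form valuation of Lemma 4(b).

For general $c$, Yan's correlation gap bound [7] and contention resolution [8] give a rounding that loses at most $e^{-c}c^c/c!\sim1/\sqrt{2\pi c}$, even for XOS valuations. Chawla et al. [9] obtain loss $1/\sqrt{c+3}$ online. The Poisson bound is optimal for contention resolution, which only discards copies. That optimality does not imply an integrality gap for coverage valuations, as the improvement in [5] illustrates.

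To our knowledge, neither the matching gap for growing $c$ nor the dependence on $d$ was known. In auction terms, Theorem 2 with $m=1$, combined with the rounding just cited, shows that the worst-case ratio is $1-(1+o(1))/\sqrt{2\pi c}$ for coverage, submodular and XOS valuations alike. The advantage that submodularity gives at unit supply disappears from the leading term of the loss.

## 3. Model

### 3.1 Caches, Requests, and Caching Gain

We use the model of [1]. A network is a symmetric directed graph with nonnegative edge weights and a catalog $\mathcal C$ of unit-size items. Each item is stored permanently at its designated sources. A request for item $i$ has a rate and follows a simple path, which meets a source of $i$ only at its last node.

Let $c_v$ be the integer capacity left at node $v$ after its permanent items are stored. We call $v$ a *cache* if $c_v\ge1$, and write $V$ for the set of caches. An allocation $X\in\{0,1\}^{V\times\mathcal C}$ is *feasible* if $\sum_i x_{vi}\le c_v$ for all $v$.

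A request avoids the cost of an edge when a cache preceding that edge holds the item. The caching gain is therefore

$$F(X)=\sum_{(i,P)}\omega_{i,P}\Big(1-\prod_{v\in P}(1-x_{vi})\Big). \tag{1}$$

There is one term for each request and each edge on its path. Here $P$ is the set of caches preceding the edge, and $\omega_{i,P}$ is the request rate times the cost of returning an item over that edge. Since $F$ is monotone, requiring full caches, as in [1], gives the same optimum. We denote this optimum by $F_1$.

Formula (1) also defines $F$ on fractional matrices. We use the following part of [1, Theorem 5]:

$$F(Y)\le F_1\quad\text{if }Y\in[0,1]^{V\times\mathcal C}\text{ and }\sum_i y_{vi}\le c_v\text{ for all }v. \tag{2}$$

Indeed, $F$ is affine in each row, and the polytope of feasible rows has integral vertices.

### 3.2 Correlated and Chunked Placements

The relaxation missing from [1, Theorem 5] is

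$$F_\infty=\max\Big\{\mathbb E_\mu[F(X)]:\ \mathbb E_\mu\Big[\sum_i x_{vi}\Big]\le c_v\text{ for all }v\Big\}, \tag{3}$$

where $\mu$ ranges over all distributions on $\{0,1\}^{V\times\mathcal C}$. The objective and the constraints are additive over items, so we may assume that the columns of $X$ are independent.

To split items into $m$ chunks, replace each item by $m$ items that inherit its requests at $1/m$ of their rates, and multiply all capacities by $m$. Let $F_m$ be the optimal gain of this chunked network. Placing each item wherever a uniformly random one of its chunks is stored gives a solution of (3). Hence $F_1\le F_m\le F_\infty$. Corollary 1 below implies that $F_m\to F_\infty$.

### 3.3 Main Results

Consider networks with $F_\infty>0$ in which every cache has capacity at least $c$ and every request visits at most $d$ caches before its source. Over these networks, define

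$$\Delta_m(c,d)=\sup\,(1-F_m/F_\infty).$$

Let $\Delta_m(c,d,N)$ be the same supremum over networks with at most $N$ caches. Throughout, $\kappa=1-1/d$, with $\kappa=1$ for $d=\infty$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

**Theorem 1.** *Fix $m\ge1$ and $d\in\{2,3,\ldots\}\cup\{\infty\}$. As $c\to\infty$,*

$$\Delta_m(c,d)=(1+o(1))\sqrt{\frac{\kappa}{2\pi cm}}.$$

*Moreover, for every $\varepsilon>0$ there is an $A=A(m,d,\varepsilon)$ such that $\Delta_m(c,d,Ac)\ge(1-\varepsilon)\sqrt{\kappa/(2\pi cm)}$ for all sufficiently large $c$.*

When paths are unrestricted, the caches need not be large.

**Theorem 2.** *For all $c,m\ge1$,*

$$\Delta_m(c,\infty)=\frac{1+O((cm)^{-1/3})}{\sqrt{2\pi cm}}.$$

For whole items, the linear network size in Theorem 1 is necessary.

**Theorem 3.** *There is an absolute constant $c_0$ such that, for all $d\ge2$ and $c,N\ge c_0$,*

$$\Delta_1(c,d,N)=\Theta\Big(\frac{\sqrt{\min\{c,N\}}}{c}\Big).$$

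We use one normal approximation. If $Z$ is a sum of independent mean-zero variables $\xi_i$ with $|\xi_i|\le b$, and $Z$ has variance $\sigma^2$, then

$$\mathbb E[Z^+]=\frac{\sigma}{\sqrt{2\pi}}+O(b). \tag{4}$$

Here $Z^\pm=\max\{\pm Z,0\}$. This follows from the $L^1$ Berry–Esseen theorem [11, Chapter 4]. For every 1-Lipschitz test function, that theorem bounds the error of replacing $Z$ by a centered normal variable of the same variance by $O(\sum_i\mathbb E|\xi_i|^3/\sigma^2)$.

## 4. Distributed Repair

### 4.1 Algorithm Overview

We are given a solution $\mu$ of (3) with independent columns and marginals $y_{vi}$. We do not address the complexity of finding $\mu$.

At each cache, we add private dummy items that are never requested, so that $\sum_i y_{vi}=c_v$. All but at most one dummy per cache have marginal 1, and dummies are sampled independently of everything else.

After $X$ is sampled, an overloaded cache evicts items, favoring the eviction of those with small marginals. An underloaded cache adds items in proportion to their marginals. Small marginals are the ones that make the load most variable. On a short path, however, they cannot all be small unless the path often has no copy, and then an added copy is useful.

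> **Algorithm 1: Evict and Refill** (executed at each cache $v$)
>
> 1. Set $Z_v=\sum_i x_{vi}-c_v$, $\;g_{vi}=\kappa+1-y_{vi}$, and $G_v=\sum_i g_{vi}x_{vi}$.
> 2. If $|Z_v|>c_v/4$, set $y'_{vi}=0$ for all $i$.
> 3. Otherwise, set $y'_{vi}=1-g_{vi}Z_v^+/G_v$ if $x_{vi}=1$, and $y'_{vi}=y_{vi}Z_v^-/G_v$ if $x_{vi}=0$.

Note that $g_{vi}\in[1/2,2]$. After discarding dummies and padding its row, each cache can sample its final contents independently, using the placement algorithm of [1, Lemma 2]. Our bounds need only (2).

**Lemma 1.** *The output $Y'$ has entries in $[0,1]$, and $\sum_i y'_{vi}\le c_v$ for every $v$.*

*Proof.* We omit the index $v$, except in $c_v$, and assume $|Z|\le c_v/4$. Then $G\ge(c_v+Z)/2\ge3c_v/8$.

If $Z\ge0$, then $g_iZ/G\le4Z/c_v\le1$, and the row sum is $(c_v+Z)-Z=c_v$.

If $Z<0$, then $Z^-/G\le2/3$. Moreover,

$$\sum_i y_i(1-x_i)=\sum_i(1-y_i)x_i-Z=G-\kappa(c_v+Z)+|Z|\le G.$$

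Thus the total mass added is at most $Z^-$. ∎

### 4.2 Performance Guarantee

Let $\sigma_v^2=\sum_i y_{vi}(1-y_{vi})\le c_v$. Then $\bar G_v:=\mathbb E[G_v]=\kappa c_v+\sigma_v^2$. Since $\mathbb E[Z_v]=0$, we may define

$$\theta_v=\frac{\mathbb E[Z_v^+]}{\bar G_v}=\frac{\mathbb E[Z_v^-]}{\bar G_v}.$$

Set $\rho_v^\pm=Z_v^\pm/G_v$ when $|Z_v|\le c_v/4$, and $\rho_v^\pm=0$ otherwise.

**Lemma 2.** *Let $\mathbb E'$ denote expectation conditioned on column $i$ of $X$. Then*

$$\mathbb E'[\rho_v^\pm]=\theta_v+O(1/c),\qquad \mathbb E'[(\rho_v^-)^2]=O(1/c).$$

*If $x_{vi}=1$, then also*

$$\mathbb E'[1-y'_{vi}]=g_{vi}\theta_v+O(1/c),\qquad \mathbb E'[(1-y'_{vi})^2]=O(1/c).$$

*Proof.* The conditioning fixes one entry of row $v$ and leaves the others independent, with their original marginals. Hence

$$\mathbb E'[Z^2]\le2c_v,\qquad \mathbb E'[(G-\bar G)^2]\le8c_v,\qquad |\mathbb E'[Z^\pm]-\mathbb E[Z^\pm]|\le1.$$

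We have $\bar G\ge c_v/2$, and $G\ge3c_v/8$ whenever $|Z|\le c_v/4$. Considering this event and its complement gives

$$\Big|\rho^\pm-\frac{Z^\pm}{\bar G}\Big|\le\frac{16\,|Z|\,|G-\bar G|}{3c_v^2}+\frac{8Z^2}{c_v^2}.$$

By Cauchy–Schwarz, the right side has conditional expectation $O(1/c)$. This proves the first estimate. The second follows from $\rho^-\le8|Z|/(3c_v)$.

If $x_i=1$, then

$$1-y'_i=g_i\rho^++\mathbf 1_{|Z|>c_v/4}\le4|Z|/c_v.$$

The indicator has conditional expectation at most $32/c_v$, so the last two estimates follow. ∎

**Lemma 3.** *With $\theta=\max_v\theta_v$,*

$$\mathbb E[F(Y')]\ge\big(1-2\kappa\theta-O(1/c)\big)\,\mathbb E[F(X)].$$

*Proof.* Fix a term $(i,P)$ of (1). Let $h$ be the probability that some cache in $P$ holds $i$ under $X$. Let $h_v$ be the probability that $v$ is the only such cache. Then $h_v\le y_{vi}$ and $H:=\sum_{v\in P}h_v\le h$.

We bound $M=\prod_{v\in P}(1-y'_{vi})$ by conditioning on column $i$ and applying Lemma 2.

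- If two caches $v,v'\in P$ hold $i$, then $M\le(1-y'_{vi})(1-y'_{v'i})$. Cauchy–Schwarz gives $\mathbb E'[M]=O(1/c)$.
- If only $v$ holds $i$, then $\mathbb E'[M]\le g_{vi}\theta_v+O(1/c)$.
- If no cache in $P$ holds $i$, then
$$M\le\prod_v(1-h_v\rho_v^-)\le1-\sum_v h_v\rho_v^-+\frac12\Big(\sum_v h_v\rho_v^-\Big)^2.$$
Since $H\le1$, the square is at most $\sum_v h_v(\rho_v^-)^2$. Hence $\mathbb E'[M]\le1-\sum_v h_v\theta_v+O(h/c)$.

The first two cases have total probability $h$, and the third has probability $1-h$. Therefore

$$\begin{aligned}
\mathbb E[M]-(1-h)&\le\sum_v h_v\theta_v\big(g_{vi}-(1-h)\big)+O(h/c)\\
&\le\theta\sum_v h_v(\kappa+h-h_v)+O(h/c).
\end{aligned}$$

As $|P|\le d$, the last sum is at most $(\kappa+h)H-H^2/d$. For $d\ge2$, this expression increases with $H\in[0,h]$, so it is at most $\kappa h+\kappa h^2\le2\kappa h$. Thus $\mathbb E[1-M]\ge(1-2\kappa\theta-O(1/c))h$. Summing over the terms of (1) proves the lemma. ∎

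**Corollary 1.** *For all $c,m,N\ge1$ and $d\ge2$,*

$$\Delta_m(c,d)\le\sqrt{\frac{\kappa}{2\pi cm}}+O\Big(\frac1{cm}\Big),\qquad \Delta_1(c,d,N)=O\Big(\frac{\sqrt N}{c}\Big).$$

*Proof.* By (4) and the inequality $\kappa c_v+\sigma_v^2\ge2\sigma_v\sqrt{\kappa c_v}$,

$$\theta_v\le\frac1{2\sqrt{2\pi\kappa c}}+O(1/c).$$

Lemmas 1 and 3, together with (2), give the first bound for $m=1$. For general $m$, apply that bound to the chunked network. Its capacities are at least $cm$. Its relaxed optimum is at least $F_\infty$, since each chunk can use the column distribution of its item.

For the second bound, write (3) as a linear program with one variable for each item and each subset of $V$. It has $|\mathcal C|$ normalization constraints and at most $N$ capacity constraints. A basic optimal solution has at most $|\mathcal C|+N$ positive variables, so at most $N$ columns are random. Including dummies, $\sigma_v^2\le(N+1)/4$. Hence $\theta_v\le2\sigma_v/c\le\sqrt{N+1}/c$, and Lemma 3 applies again. ∎

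This proves the upper bounds in all three theorems.

## 5. Networks with Matching Loss

### 5.1 Lines and Patterns

Fix a finite $d\ge2$ and a positive multiple $q$ of $d$. Put $K=cm$. There are $n=cd$ items, and hence $nm=dK$ chunks. Partition the items into $T\le n$ groups $I_1,\ldots,I_T$ whose sizes differ by at most one.

The graph is complete. One source $s$ stores every item and has no further capacity. Edges incident to $s$ have weight 1, and all other edges have weight 0. A *request over a set of caches* visits them in any fixed order and then visits $s$. The gain is thus the total rate of requests served by caches.

The *main caches* have capacity $c$ and form $R$ clusters, each a copy of $[d]^T$. A *line in direction $t$* consists of the $d$ caches of a cluster obtained by varying coordinate $t$ and fixing the others. Each item in $I_t$ is requested over every line in direction $t$, with equal rates summing to 1.

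Each cluster comes with a *balanced* map $f_i:[q]\to[d]$ for every item $i$, meaning that each value is taken $q/d$ times. For $i\in I_t$ and $a\in[q]$, define the *pattern*

$$S_{i,a}=\{\text{main caches }z:\ z_t=f_i(a)\},$$

where $f_i$ is the map of the cluster containing $z$.

Every pattern of $i$ meets every line in direction $t$ exactly once. Every main cache belongs to a $1/d$ fraction of the patterns of $i$. Choosing a uniformly random pattern for each item therefore serves all line requests, with expected load $n/d=c$.

### 5.2 Pinning Chunks to Patterns

We now add a small amount of traffic that forces chunks to follow patterns. An *assignment* gives each chunk $j$ of item $i$ a pattern $S_{i,a_j}$. Given an allocation and an assignment, let $\delta_j$ be the fraction of $S_{i,a_j}$ that does not store chunk $j$.

A bar denotes an average over all $dK$ chunks. The *missed rate* of a chunk is the total original rate of those requests for its item that meet no cached copy of the chunk.

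**Lemma 4.** *Let $\eta>0$, and suppose that either*

*(a) $q$ divides $c$, and $\Gamma=\binom q2+q$; or*

*(b) $q=d$, and $\Gamma=54$.*

*One can add requests of total rate $\eta\Gamma$ per item, each over at most $d$ caches, so that:*

1. *$F_\infty=n(1+\eta\Gamma)$.*
2. *For every feasible allocation of chunks, there is an assignment such that the average missed rate on the added requests is at least $\eta\bar\delta$.*

*Case (a) adds $q$ caches of capacity at least $c$. Case (b) adds no caches.*

*Proof.* **(a)** Add *selector* caches $u_1,\ldots,u_q$, each of capacity $n(1-1/q)\ge c$. Request every item over each pair of selectors, at rate $\eta$ per pair. For each $a$, also request item $i$ over the pairs $\{u_a,v\}$, $v\in S_{i,a}$, with equal rates summing to $\eta$.

For property 1, choose $a$ uniformly and store $i$ on $S_{i,a}$ and on every selector except $u_a$. This serves all requests and meets all capacities in expectation.

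For property 2, let $b_j$ be the number of selectors that lack chunk $j$. The selector capacities imply $\bar b\ge1$. Every nonnegative integer $b$ satisfies

$$\mathbf 1_{b=0}\le1-b+\binom b2.$$

Hence the average missed rate on selector pairs is at least $\eta$ times the fraction of chunks with $b_j=0$. Assign arbitrary patterns to those chunks, noting that $\delta_j\le1$. For any other chunk, choose $a_j$ so that $u_{a_j}$ lacks it. Its missed rate on the pairs $\{u_{a_j},v\}$ is then $\eta\delta_j$. Adding the two contributions proves property 2.

**(b)** Here the patterns of an item partition the main caches. Request item $i$ over every tuple in $S_{i,1}\times\cdots\times S_{i,d}$, with equal rates summing to $54\eta$. Any pattern serves all these requests, which proves property 1.

For a chunk $j$ of item $i$, let $s_a$ be the fraction of $S_{i,a}$ that stores it. The fraction of tuples missing it is $r_j=\prod_a(1-s_a)$. Choose $a_j$ to maximize $s_a$, and put $\tau_j=\sum_{a\ne a_j}s_a$. The capacities imply that $1-\delta_j+\tau_j$ averages to at most 1. Thus $\bar\tau\le\bar\delta$.

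We claim that $2\delta_j-\tau_j\le54r_j$. This is immediate if $\tau_j\ge2\delta_j$. Otherwise $\tau_j<2$, and for every $a\ne a_j$,

$$s_a\le\min\{1-\delta_j,\,2\delta_j\}\le2/3.$$

By convexity, $3^{-3x/2}\le1-x$ on $[0,2/3]$. Therefore $r_j\ge\delta_j3^{-3\tau_j/2}\ge\delta_j/27$, proving the claim. Averaging gives $\bar\delta\le2\bar\delta-\bar\tau\le54\bar r$, which is property 2. ∎

### 5.3 A Certificate of Loss

Write $\langle\cdot\rangle$ for the average over main caches. Given an assignment, let $D_j$ be the indicator of the pattern of chunk $j$, and let $W=\sum_jD_j$. Thus $W(v)$ is the load that $v$ would carry if every chunk followed its pattern.

Call a function $\psi$ from the main caches to $[0,1]$ *$\eta$-smooth* if it varies by at most $\eta$ on every line. The next lemma shows that overload detected by a smooth function cannot be repaired.

**Lemma 5.** *Consider either network of Lemma 4. Suppose that, for every assignment, some $\eta$-smooth $\psi$ satisfies $\langle\psi\,(W-K)\rangle\ge Q$. Then*

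$$1-\frac{F_m}{F_\infty}\ge\frac{Q}{K(1+\eta\Gamma)}.$$

*Proof.* Take an optimal allocation of chunks, the assignment from Lemma 4, and the corresponding $\psi$. Consider a chunk $j$ whose item lies in $I_t$. Let $x_j(v)$ indicate that $v$ stores it, and let $\ell_j$ be the fraction of lines in direction $t$ with no copy of it.

Let $\psi_t(v)$ be the minimum of $\psi$ on the line through $v$ in direction $t$. Then $0\le\psi-\psi_t\le\eta$. Each such line $L$ meets the pattern exactly once, so

$$\mathbf 1_{L\text{ has no copy of }j}\ \ge\ \sum_{v\in L}\psi_t(v)\big(D_j(v)-x_j(v)\big).$$

Indeed, $\psi_t$ is constant on $L$, so the right side is at most 1, and it is nonpositive if $L$ has a copy. Averaging over lines and using $d\,\langle(D_j-x_j)^+\rangle=\delta_j$, we obtain

$$\ell_j\ge d\,\langle\psi_t(D_j-x_j)\rangle\ge d\,\langle\psi(D_j-x_j)\rangle-\eta\delta_j.$$

Now average over the $dK$ chunks. Since $\psi\ge0$ and $\sum_jx_j\le K$ at every main cache,

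$$\bar\ell+\eta\bar\delta\ge\frac{\langle\psi\,(W-K)\rangle}{K}\ge\frac QK.$$

By Lemma 4, $F_\infty=n(1+\eta\Gamma)$ is the total request rate, and $F_\infty-F_m\ge n(\bar\ell+\eta\bar\delta)$. ∎

### 5.4 Large Caches

Randomly chosen clusters provide the certificates for all assignments at once.

**Lemma 6.** *Fix $m$, $d$, a multiple $q>m$ of $d$, and $\eta>0$. There are constants $T,A'$, depending only on these parameters, with the following property. For every $c\ge T$, one can choose at most $A'c$ clusters and their balanced maps so that every assignment has an $\eta$-smooth $\psi$ with*

$$\langle\psi\,(W-K)\rangle\ge\sqrt{\frac{\kappa K}{2\pi}\cdot\frac{q-m}{q-1}}-(m+2)\eta\sqrt c-O(m).$$

*Proof.* Choose all balanced maps independently and uniformly. Fix an assignment and consider one cluster. For $k\in[d]$, let $\xi_i(k)$ count the chunks $j$ of item $i$ with $f_i(a_j)=k$. Then

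$$W(z)=\sum_{t=1}^T\sum_{i\in I_t}\xi_i(z_t).$$

For fixed $z$, the summands are independent, lie in $[0,m]$, and have mean $m/d$.

The indicator of $f_i(a)=k$ has variance $\kappa/d$. The indicators for two distinct values of $a$ have covariance $-\kappa/(d(q-1))$. Consequently, whether or not chunks share patterns, $W(z)$ has mean $K$ and a variance $\sigma^2$, independent of $z$, with

$$\kappa K\,\frac{q-m}{q-1}\le\sigma^2\le m^2c. \tag{5}$$

Call the cluster *regular* if, for all $t\in[T]$ and $k\in[d]$,

$$\Big|\sum_{i\in I_t}\big(\xi_i(k)-m/d\big)\Big|\le\frac{\eta^2\sqrt c}{2}.$$

Since $|I_t|\le2cd/T$, Hoeffding's inequality bounds the probability of irregularity by $2Td\exp(-\eta^4T/(4dm^2))$. Choose $T$ so that this is at most $\eta^2$.

Define

$$\psi=\min\Big\{1,\frac{(W-K)^+}{\eta\sqrt c}\Big\}$$

on regular clusters, and $\psi=0$ on the others. Along a line of a regular cluster, $W$ varies by at most $\eta^2\sqrt c$. Thus $\psi$ is $\eta$-smooth.

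Let $\Phi\ge0$ be the average of $\psi\,(W-K)$ over one cluster. On a regular cluster, $\psi\,(W-K)\ge(W-K)^+-\eta\sqrt c$. By Cauchy–Schwarz, the event of irregularity contributes at most $\eta\sigma$ to $\mathbb E[(W-K)^+]$. Hence (4), (5) and Jensen's inequality give

$$\mathbb E[\Phi]\ge\frac{\sigma}{\sqrt{2\pi}}-(m+1)\eta\sqrt c-O(m),\qquad \mathbb E[\Phi^2]\le m^2c.$$

The average of $R$ independent copies of a nonnegative variable $\Phi$ falls below $\mathbb E[\Phi]-\lambda$ with probability at most $\exp(-R\lambda^2/(2\mathbb E[\Phi^2]))$ [12]. With $\lambda=\eta\sqrt c$, this is at most $\exp(-R\eta^2/(2m^2))$.

There are $q^{nm}$ assignments. For $R=\lfloor2m^3n\ln q/\eta^2\rfloor+1$, a union bound shows that some choice of maps works for all of them. This $R$ is at most a constant times $c$. ∎

**Proof of Theorem 1.** Let $d$ be finite, and fix $q>m$ and $\eta$ as in Lemma 6. We may round $c$ up to a multiple of $q$, since this changes it by a factor $1+o(1)$ and capacities are only required to be at least $c$.

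Lemmas 4(a), 5 and 6 give a network with at most $A'cd^T+q$ caches and

$$1-\frac{F_m}{F_\infty}\ge\frac{1}{(1+\eta q^2)\sqrt c}\left(\sqrt{\frac{\kappa}{2\pi m}\cdot\frac{q-m}{q-1}}-3\eta-O\Big(\frac1{\sqrt c}\Big)\right).$$

Choose $q$ large, then $\eta$ small, and finally $c$ large. The right side then exceeds $(1-\varepsilon)\sqrt{\kappa/(2\pi cm)}$. For $d=\infty$, use a sufficiently large finite $d$. Corollary 1 gives the matching upper bound. ∎

### 5.5 Many Chunks

The selector construction has a cost $\Gamma$ that grows with $q$, and hence with $m$. When long paths are allowed, Lemma 4(b) avoids this dependence.

**Proof of Theorem 2.** Take $q=d>m$, one cluster, $T=n$, and every $f_i$ equal to the identity. The caches form the cube $[d]^n$, and $S_{i,a}=\{z:z_i=a\}$. Let $k\ge1$ be an integer, and apply Lemma 4(b) with $\eta=1/k$.

Given an assignment, choose for each item a set $B_i\subseteq[d]$ of size exactly $m$ that contains the indices $a_j$ of all its chunks. Define

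$$\psi(z)=\varphi\big(|\{i:z_i\in B_i\}|\big),\qquad \varphi(x)=\min\{1,(x-K)^+/k\}.$$

The count changes by at most one along a line, so $\psi$ is $\eta$-smooth.

Put $p=m/d$, and let $B$ be binomial with parameters $n-1$ and $p$. For every chunk $j$, separating the coordinate of its item gives

$$\langle\psi D_j\rangle=\frac1d\,\mathbb E[\varphi(B+1)],\qquad \langle\psi\rangle=p\,\mathbb E[\varphi(B+1)]+(1-p)\,\mathbb E[\varphi(B)].$$

Summing $\langle\psi\,(D_j-1/d)\rangle$ over the $dK$ chunks yields

$$\langle\psi\,(W-K)\rangle=\frac{K(1-p)}{k}\,\mathbf P[K\le B<K+k].$$

By Lemma 5, the loss is at least $(1-p)\,\mathbf P[K\le B<K+k]/(k+54)$.

Let $d\to\infty$. Then $p\to0$, and $B$ converges to a Poisson variable of mean $K$. In particular, $\Delta_m(c,\infty)>0$ for all $c,m$. For $0\le l<k$, the Poisson mass at $K+l$ is

$$\frac{e^{-K}K^K}{K!}\prod_{b=1}^{l}\frac{K}{K+b}\ \ge\ \frac{e^{-K}K^K}{K!}\Big(1-\frac{k^2}{K}\Big).$$

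Therefore

$$\Delta_m(c,\infty)\ge\frac{k}{k+54}\Big(1-\frac{k^2}{K}\Big)\frac{e^{-K}K^K}{K!}.$$

Take $k=\lceil K^{1/3}\rceil$ and apply Stirling's formula. Corollary 1 gives the upper bound. ∎

### 5.6 Few Caches

**Proof of Theorem 3.** Corollary 1 gives the upper bound. For the lower bound, it suffices to take $d=2$.

Apply Lemmas 4(b), 5 and 6 with $m=1$, $q=2$ and $\eta=1/20$. They give absolute constants $A,\gamma>0$ such that, for every sufficiently large $c'$, there is a network with at most $Ac'$ caches, all of capacity $c'$, whose loss is at least $\gamma/\sqrt{c'}$. Choose $c'=\min\{c,\lfloor N/A\rfloor\}$. If $c_0$ is large enough, then $c'$ is sufficiently large and $c'=\Theta(\min\{c,N\})$.

Each of the $2c'$ items has total request rate $\Lambda=1+54\eta$. For each item, the requests passing through a given cache have total rate $\beta=2\Lambda/|V|$.

Raise all capacities to $c$, and add $c-c'$ new items. Request each new item over each single cache at rate $\beta$. The relaxation serves all requests by storing the new items everywhere, so now $F_\infty=2c\Lambda$.

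A cache that holds more than $c'$ old items lacks some new item. Replacing an old item by that new item gains $\beta$ and loses at most $\beta$. Hence some optimal allocation holds at most $c'$ old items in every cache. It misses old requests of total rate at least $2c'\Lambda\gamma/\sqrt{c'}$. The loss is therefore at least $\gamma\sqrt{c'}/c$. ∎

## 6. Conclusions

The equivalence theorem of Ioannidis and Yeh extends only approximately when correlation and expected capacities are allowed together. We determined the leading term of the worst-case error for large caches and, on unrestricted paths, for many chunks. A local repair rule attains it, and no centralized or adaptive method has a better worst-case leading term.

Two regimes remain open here. We do not determine $\Delta_m(c,d)$ exactly for fixed parameters. We also do not determine its decay as $m\to\infty$ with both $c$ and $d$ fixed, where our lower bounds do not apply.
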